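# Logarithmic stagnation of sine-transform-based GMRES for Riesz fractional nonlinear Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang and Zhang proposed a sine-transform-based preconditioner for discretized Riesz fractional nonlinear Schrödinger equations and observed mesh-independent GMRES iteration counts. We ask whether this persists, for the Euclidean residual of the original system, when the time step is fixed and the number $M$ of grid points per direction tends to infinity. For fractional orders $1<\alpha<2$ it does not. Suppose that the potential is $O(\mathrm{dist}^{\alpha})$ at the boundary and that the solution has a boundary singularity of order $\mathrm{dist}^{\alpha/2}$, as it does for generic smooth data. Then, in every dimension and for every fixed iteration parameter, the relative residual stays bounded away from zero for $\kappa\log M$ steps whenever $\kappa<\kappa_\alpha$. For larger $\kappa$ it is at least $M^{-E(\kappa)-o(1)}$. Both $\kappa_\alpha>0$ and $E$ are given by explicit Green functions. In one dimension, with even data, a smooth potential of size $\nu$, right preconditioning and complex arithmetic, the exponent is attained up to $O(\nu^{1/\alpha})$. In particular, $\kappa_\alpha$ is the best possible constant.

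## 1 Introduction

The fractional Schrödinger equation describes waves with nonlocal dispersion. Its implicit discretizations produce a dense linear system at every time level, so the cost of a simulation is largely the cost of the linear solver. We consider the equation

$$\imath u_t+\frac{\partial^\alpha u}{\partial|\mathbf x|^\alpha}+\rho|u|^2u=0,\qquad 1<\alpha<2,\quad \rho\ge0,$$

on a cube in $\mathbb R^d$ with homogeneous Dirichlet conditions. Linearly implicit difference schemes [1, 2] lead to systems $(D-T_d+\imath I)\mathbf u=\mathbf b$. Here $T_d$ is a $d$-level Toeplitz matrix, and the diagonal matrix $D$ samples $\rho\Delta t|u|^2$ at the preceding time level.

Several preconditioners are available for such matrices. Cheng and Yang [3] combined a splitting with a circulant approximation. Chen, Yang and Zhang [1] introduced the Toeplitz-based anti-symmetric and normal splitting, and replaced $T_d$ by its sine-transform approximation $\tau(T_d)$. They proved a low-rank-plus-small-norm decomposition for the preconditioned matrix. The resulting method, $\tau$-GMRES, is stopped on the relative Euclidean residual of the linear system and takes five or six steps in all their tables. They concluded that its convergence is independent of the mesh.

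For Riesz diffusion problems, Huang, Lin, Ng and Sun [4] proved that the $\tau$-preconditioned eigenvalues lie in $(1/2,3/2)$. Lin and Ng [5] and She, Zhang, Gu and Serra-Capizzano [6] obtained mesh-independent GMRES estimates for preconditioned residuals. These results do not settle the behavior of the original residual, and eigenvalues alone do not determine GMRES convergence [7].

There is a reason to expect a difference. For second-order operators, Manteuffel and Parter [8] showed that bounded Euclidean condition numbers require suitably matched boundary conditions. Solutions of fractional Dirichlet problems behave like $\mathrm{dist}^{\alpha/2}$ [9], whereas sine functions vanish linearly. An initial phase of slow GMRES convergence caused by boundary data is also known for convection–diffusion problems [10]. We know of no earlier lower bound of this kind for $\tau$-preconditioned fractional problems.

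In this paper we show that $\tau$-GMRES has a stagnation phase of length $\Theta(\log M)$, provided that $D=O(\mathrm{dist}^\alpha)$ and the boundary singularity is present. Under these assumptions we bound the whole convergence curve from below, in every dimension. In one dimension, for even data and right-preconditioned GMRES in complex arithmetic, the exponent in this bound is exact when $D=0$. It is exact up to $O(\|D\|^{1/\alpha})$ when $D$ is smooth.

The proof uses the invariance of Krylov spaces under rank-one feedback, which is familiar in control theory [11]. Feeding back the boundary value of the solution leads to a constrained equilibrium problem of the type introduced by Rakhmanov [12] and applied to conjugate gradients by Beckermann and Kuijlaars [13]. In [13] the constraint is the eigenvalue distribution. Here it lies on the curve that bounds the region of resolvent growth.

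Section 2 describes the linear systems and the assumptions. Section 3 proves resolvent estimates, and Section 4 constructs the convergence exponent. The convergence theorems are in Section 5, and Section 6 contains concluding remarks.

## 2 The discrete linear systems

### 2.1 The preconditioner and the residual

Rescale the cube to $\Omega=(0,1)^d$, and use $M$ interior grid points in each direction. Put

$$N=M+1,\qquad L=\log N,\qquad a=\frac\alpha2,\qquad s=\sin\pi a,\qquad \theta=\frac{\alpha-1}{2}.$$

The time step is fixed, so $\mu=\Delta t/h^\alpha$ is a fixed multiple of $N^\alpha$. Norms are Euclidean, constants $C$ are independent of $M$, and limits refer to $M\to\infty$.

The Toeplitz matrix is $T_1=\mu T_0$, where $T_0=[c_{j-k}]_{j,k=1}^M$ and the $c_k$ are the Fourier coefficients of $|1-e^{\imath t}|^\alpha$. They satisfy $\sum_kc_k=0$ and

$$c_{\pm k}=-\frac s\pi\int_0^1x^{k-1-a}(1-x)^\alpha\,dx=O(k^{-1-\alpha}),\qquad k\ge1. \tag{2.1}$$

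We have $\tau(T_1)=T_1+H_1$. With $m=\min(j+k,2N-j-k)$, the $(j,k)$ entry of $H_1$ is $\mu|c_m|$ if $m<M$, and zero otherwise. The matrices $T_d$ and $H_d$ are the $d$-fold Kronecker sums of $T_1$ and $H_1$.

Multiplying the system by $-\imath$ gives

$$R\mathbf u=f,\qquad R=I+\imath(T_d-D). \tag{2.2}$$

The real block system of [1] is (2.2) written for real and imaginary parts. Up to a scalar factor, the preconditioner of [1] is

$$F=\big(\omega I+\imath(T_d+H_d)\big)G,\qquad G=I-\frac{\imath D}{\omega+1},$$

where $\omega>0$ is fixed. Clearly $\|R^{-1}\|\le1$ and $\|F^{-1}\|\le1/\omega$. Set $A=RF^{-1}$ and

$$\mathrm{res}_k=\min\left\{\frac{\|p(A)f\|}{\|f\|}:\ p\in\mathbb C[\lambda],\ \deg p\le k,\ p(0)=1\right\}.$$

As in [1], the initial guess is zero. Then $\mathrm{res}_k$ is a lower bound for the relative residual of (2.2) after $k$ steps, with left or right preconditioning and in real or complex form. Right-preconditioned complex GMRES attains it. For the real block system, right-preconditioned GMRES minimizes over real polynomials.

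We assume throughout that

$$0\le D(\mathbf x)\le C\,\mathrm{dist}(\mathbf x,\partial\Omega)^\alpha\quad\text{at all grid points},\qquad \|D\|\le\nu, \tag{A}$$

with a fixed $\nu>0$. This holds if the solution at the preceding time level is $O(\mathrm{dist}^{\alpha/2})$. By (2.1), the entries of $H_1\,\mathrm{diag}(\mathrm{dist}^\alpha)$ are at most $C/(j+k)+C/(2N-j-k)$. Hilbert's inequality therefore gives

$$\|H_dD\|\le C. \tag{2.3}$$

For the sharp upper bound we shall need a stronger condition:

**(B)** $d=1$, and $D$ samples a fixed function in $W^{2,\infty}(\mathbb R)$ that takes values in $[0,\nu]$ and vanishes outside $(0,1)$.

### 2.2 The boundary singularity

Fix a nonzero real $\varphi\in C_c^\infty((0,1)^{d-1})$. Let $\boldsymbol\varphi$ be its vector of grid values, normalized to length one, and put $\mathbf e=e_1\otimes\boldsymbol\varphi$. For $d=1$, put $\mathbf e=e_1$ and omit all terms containing $T_{d-1}$ or $H_{d-1}$ below. Define

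$$\beta=\liminf_{M\to\infty}\frac{|\mathbf e^\top R^{-1}f|}{\|R^{-1}\mathbf e\|\,\|f\|}.$$

Since $R=R^\top$, we have $0\le\beta\le1$.

For $\zeta\in W^{2,\infty}(\mathbb R)$, pairing $m$ with $-m$ gives

$$\mu\Big|\sum_{m\in\mathbb Z}c_m\zeta(x+m/N)\Big|\le C\mu\sum_{m\ge1}m^{-1-\alpha}\min(1,m^2/N^2)\le C. \tag{2.4}$$

For $\zeta\in C_c^\infty$, these sums converge uniformly in $x$, as Riemann sums of second differences. In particular, $T_{d-1}\boldsymbol\varphi$ has bounded norm. So does $H_{d-1}\boldsymbol\varphi$, by (2.1) and the compact support of $\varphi$. Hence $\Pi=I\otimes\boldsymbol\varphi^\top$ satisfies

$$\|\Pi T_d-T_1\Pi\|+\|\Pi H_d-H_1\Pi\|\le C. \tag{2.5}$$

In the next lemma, vectors are identified with step functions on $M^d$ equal cells.

**Lemma 2.1.** *We have $\operatorname{tr}T_d^{-d}\le C$ and $\mu\|R^{-1}\mathbf e\|\asymp N^\theta$. If $D$ samples a fixed continuous function on $\overline\Omega$, then $R^{-1}\mathbf e$, normalized in $L^2(\Omega)$, converges in $L^2(\Omega)$ to a function $w$.*

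*Proof.* By the Duduchava–Roch formula [14], the first column $x=T_0^{-1}e_1$ is

$$x_j=\frac{\Gamma(M+a)}{\Gamma(a)\Gamma(M+\alpha)}\cdot\frac{\Gamma(j-1+a)}{\Gamma(j)}\cdot\frac{\Gamma(N-j+a)}{\Gamma(N-j)}.$$

Thus $x_1\to1$ and $\|x\|\asymp N^\theta$. Since $a>1/2$, the step functions $M^{1-a}x$ converge in $L^2(0,1)$ to $t^{a-1}(1-t)^a/\Gamma(a)$.

The Gohberg–Semencul formula [15] states that

$$T_0^{-1}=x_1^{-1}(XX^\top-X'X'^\top), \tag{2.6}$$

where $X$ and $X'$ are lower triangular Toeplitz matrices with first columns $x$ and $(0,x_M,\dots,x_2)^\top$. Hence the entries of $T_1^{-1}$ are $O(1/N)$, and $\operatorname{tr}T_1^{-1}\le C$. The arithmetic–geometric mean inequality gives $\operatorname{tr}T_d^{-d}\le(\operatorname{tr}T_1^{-1})^d$.

Direct multiplication shows that

$$\imath\mu R^{-1}\mathbf e=x\otimes\boldsymbol\varphi-R^{-1}\big[(I-\imath D)(x\otimes\boldsymbol\varphi)+\imath\,x\otimes T_{d-1}\boldsymbol\varphi\big]. \tag{2.7}$$

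So $y=\mu R^{-1}\mathbf e$ has norm $O(N^\theta)$. Conversely, (2.5) gives $\imath T_1\Pi y=\mu e_1+O(\|y\|)$. Applying $T_1^{-1}$ yields $\|x\|\le C\|y\|$.

Now regard matrices as operators on $L^2$ that vanish on the orthogonal complement of the step functions. The operators $M^{-a}X$ and $M^{-a}X'$ converge in Hilbert–Schmidt norm, so $T_1^{-1}$ converges in norm by (2.6). The same holds for $T_d^{-1}$, which is the continuous function $(\sum_i t_i^{-1})^{-1}$ of $d$ commuting copies of $T_1^{-1}$.

The operators $\imath I+T_d^{-1}(I-\imath D)$ therefore converge in norm. Their inverses $-\imath(I-R^{-1}(I-\imath D))$ are bounded, so they converge too. Hence $R^{-1}$ converges in norm, and (2.7) proves the last assertion. $\square$

**Remark 2.1.** For data of size one, $\beta>0$ says that a weighted mean of the solution over the first grid layer has size $h^{\alpha/2}$. This is the generic situation.

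Consider the second time level, which is the one tested in [1], with starting values sampled from $u^0,u^1\in C_c^\infty(\Omega)$. Then $D$ samples $\rho\Delta t|u^1|^2$ and $f=(2I-R)\mathbf u^0$. For large $M$ we have $\mathbf e^\top R^{-1}f=2\mathbf e^\top R^{-1}\mathbf u^0$ and $\|f\|\asymp\|\mathbf u^0\|$. Consequently,

$$\beta>0\iff\int_\Omega wu^0\ne0 .$$

For each $u^1$, this excludes only a hyperplane of data $u^0$.

When $d=1$, the entries of $T_1^{-1}$ are $O(1/N)$ and $\|T_1R^{-1}\|\le C$. So (2.7) shows that $w$ is unbounded near $0$ and bounded near $1$. Thus $\beta>0$ is generic among even data as well.

## 3 Resolvent estimates

We use the spectral variables $v$ and $z$ defined by

$$\lambda=\frac v{v+s},\qquad v=\cos\pi z,\qquad 0\le\operatorname{Re}z\le1.$$

The points $\lambda=0,1,\infty$ correspond to $v=0,\infty,-s$. Put

$$\psi(v)=\max(a-\operatorname{Re}z,\,0),\qquad \mathcal C=\{\cos\pi(a+\imath\xi):\xi\in\mathbb R\}.$$

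The curve $\mathcal C$ is a branch of a hyperbola in the left half-plane. The function $\psi$ is continuous on $\mathbb C$, and

$$\psi(0)=\theta,\qquad \frac1{2\pi}\Delta\psi=\sigma-\sigma_0. \tag{3.1}$$

Here $\sigma$ and $\sigma_0$ are the images of the measure $d\xi/2\pi$ on $\mathbb R$ under $\cos\pi(a+\imath\xi)$ and $\cosh\pi\xi$. They are supported on $\mathcal C$ and $[1,\infty)$, respectively.

### 3.1 The 1D case

On $\ell^2(\mathbb N)$, let $\mathsf T=[c_{j-k}]$ and $\mathsf H=[|c_{j+k}|]$. Let $B$ be multiplication by $(1-x)^a$ on generating functions $\sum_jy_jx^{j-1}$. Following a classical substitution for Hankel matrices (see [16]), define $\mathcal L:\ell^2\to L^2(\mathbb R)$ by

$$(\mathcal Ly)(t)=\frac{1}{\sqrt{2\pi}\cosh(t/2)}\sum_{j\ge1}y_jx^{j-1},\qquad x=\tanh(t/2).$$

The operator $\mathsf C=\mathcal L\mathcal L^*$ is convolution with $(2\pi\cosh(t/2))^{-1}$. Its Fourier symbol is $1/\cosh\pi\xi$, so $\|\mathcal L\|=1$. Put $\varpi(t)=x^{1-a}$ for $t>0$, and $\varpi(t)=0$ otherwise. Then (2.1) gives

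$$\mathsf T=B^\top B,\qquad \mathsf H=sB^\top\mathcal L^*\varpi\mathcal LB,\qquad\text{and hence}\quad 0\preceq\mathsf H\preceq s\mathsf T. \tag{3.2}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1/3]$ and $\chi(t)^2+\chi(1-t)^2=1$. A function will also denote the diagonal matrix of its grid values. Let $J$ reverse the order of the entries of a vector, and let $\mathsf H_M$ be the leading $M\times M$ section of $\mathsf H$. The following is a standard localization argument.

**Lemma 3.1.** *Let $\widehat H_1=\mu(\chi\mathsf H_M\chi+J\chi\mathsf H_M\chi J)$ and $\widehat T_1=T_1+C_0I$, with $C_0$ a sufficiently large constant. Then*

$$\widehat T_1\succeq\chi T_1\chi+J\chi T_1\chi J,\qquad 0\preceq\widehat H_1\preceq s\widehat T_1. \tag{3.3}$$

*The matrices $H_1-\widehat H_1$ and $\chi H_1-\mu\mathsf H_M\chi$ have bounded norms. Moreover, for $\zeta\in W^{2,\infty}(\mathbb R)$,*

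$$\|(T_1\zeta-\zeta T_1)y\|^2\le C\|\zeta\|_{W^{2,\infty}}^2\;y^*\widehat T_1y. \tag{3.4}$$

*Proof.* The entries of $T_1-\chi T_1\chi-J\chi T_1\chi J$ are

$$\tfrac12\mu c_{j-k}\big[(\chi_j-\chi_k)^2+(\chi_{N-j}-\chi_{N-k})^2\big].$$

Their absolute row sums are bounded, as in (2.4). This and (3.2) prove (3.3). By (2.1), the two differences of Hankel terms have entries $O(1/N)$.

For (3.4), extend $y$ by zero. The $j$th entry of the commutator applied to $y$ is

$$\mu\sum_{k\in\mathbb Z}c_{j-k}(\zeta_k-\zeta_j)(y_k-y_j)+y_j\,\mu\sum_{k\in\mathbb Z}c_{j-k}\zeta_k.$$

Apply (2.4) to the second term. For the first term, use the Cauchy–Schwarz inequality and the identity $\mu\sum_{j,k\in\mathbb Z}|c_{j-k}||y_k-y_j|^2=2y^*T_1y$. $\square$

The next lemma identifies $\psi$ as the relevant growth exponent.

**Lemma 3.2.** *For each $\delta>0$, uniformly for $v$ in compact subsets of $\mathbb C\setminus[1,\infty)$,*

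$$\mu|y_1|+\|H_1y\|\le CN^{\psi(v)+\delta}\Big(\big\|(T_1-\tfrac vsH_1)y\big\|+\|y\|\Big),\qquad y\in\mathbb C^M.$$

*Proof.* Normalize the last factor to one. Since $|1-vt|$ is bounded below for $0\le t\le1$, Lemma 3.1 gives $y^*\widehat T_1y\le C$.

*Step 1: passage to the half-line.* Extend $\chi y$ by zero, and put $\mathsf f=\mu(\mathsf T-\frac vs\mathsf H)\chi y$. By Lemma 3.1, the first $M$ entries of $\mathsf f$ differ from $\chi(T_1-\frac vsH_1)y$ by a vector of bounded norm. As $\chi y$ is supported in $j\le2N/3$, we obtain

$$\|\mathsf f\|\le C,\qquad |\mathsf f_j|\le CN^{\alpha+1/2}j^{-1-\alpha}\quad(j>M).$$

Let $b_m$ be the Taylor coefficients of $(1-x)^{-a}$, with $b_m=0$ for $m<0$. They satisfy $b_m=O(m^{a-1})$ and $b_m-b_{m-1}=O(m^{a-2})$. Hence $\sum_m|b_m-b_{m-n}|^2\le Cn^{2\theta}$. By the Cauchy–Schwarz inequality and the bound on the tail of $\mathsf f$, the sequence $\mathsf h_j=\sum_kb_{k-j}\mathsf f_k$ satisfies

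$$|\mathsf h_j|\le CN^\theta\min(1,N/j)^{1+a},\qquad |\mathsf h_j-\mathsf h_1|\le Cj^\theta.$$

Thus $\mathsf h\in\ell^2$ and $B^\top\mathsf h=\mathsf f$. The operator $B^\top$ is injective, because $(1-x)^a$ is an outer function. So (3.2) shows that $\mathsf u=\mu B\chi y$ solves

$$\mathsf u-v\mathcal L^*\varpi\mathcal L\mathsf u=\mathsf h. \tag{3.5}$$

*Step 2: removal of the constant part of $\mathsf h$.* Let $\zeta_0$ be the multiple of the indicator of $[L,L+1]$ for which $(\mathcal L^*\zeta_0)_1=\mathsf h_1$. Then $|\zeta_0|\le CN^a$. Also, $(\mathcal L^*\zeta_0)_j$ is $\mathsf h_1$ times an average of $x^{j-1}$ over points with $1-x\asymp1/N$. Therefore $\tilde{\mathsf h}=\mathsf h-\mathcal L^*\zeta_0$ satisfies

$$|\tilde{\mathsf h}_j|\le Cj^\theta,\qquad \sum_j|\tilde{\mathsf h}_j|\le CN^{1+\theta}.$$

Fix $0<\gamma<\min(a,\operatorname{Re}z)$. For $t\ge0$, it follows that

$$|\zeta_0(t)|+|\mathcal L\tilde{\mathsf h}(t)|\le C\min(e^{at},N^a)\le CN^{a-\gamma}e^{\gamma t}. \tag{3.6}$$

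*Step 3: the convolution equation.* Put $\Xi=\mathcal L(\mathsf u-\tilde{\mathsf h})$ and $\zeta_1=\zeta_0+v\varpi\mathcal L\tilde{\mathsf h}$. Applying $\mathcal L$ to (3.5) gives $(I-v\mathsf C\varpi)\Xi=\mathsf C\zeta_1$. With $\mathsf C_v=(I-v\mathsf C)^{-1}\mathsf C$, this becomes

$$\Xi+v\mathsf C_v(1-\varpi)\Xi=\mathsf C_v\zeta_1. \tag{3.7}$$

The symbol $(\cosh\pi\xi-v)^{-1}$ of $\mathsf C_v$ is analytic and decays exponentially in the strip $|\operatorname{Im}\xi|<\operatorname{Re}z$. So its kernel is $O(e^{-\gamma'|t|})$ for some $\gamma'>\gamma$. By (3.6),

$$|\mathsf C_v\zeta_1(t)|\le CN^{a-\gamma}e^{\gamma t},\qquad t\in\mathbb R.$$

Since $0<\gamma<1$, the function $(1-\varpi)e^{\gamma t}$ belongs to $L^2(\mathbb R)$.

The operator on the left of (3.7) is $(I-v\mathsf C)^{-1}(I-v\mathsf C\varpi)$. It has a bounded inverse on $L^2$, because $0\preceq\varpi^{1/2}\mathsf C\varpi^{1/2}\preceq I$. It maps $\Xi-\mathsf C_v\zeta_1$ to $-v\mathsf C_v(1-\varpi)\mathsf C_v\zeta_1$. Hence $\Xi-\mathsf C_v\zeta_1$, and then $(1-\varpi)\Xi$, are $O(N^{a-\gamma})$ in $L^2$. As $\mathsf C_v$ maps $L^2$ to $L^\infty$, (3.6) and (3.7) yield

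$$|\mathcal L\mathsf u(t)|\le CN^{a-\gamma}e^{\gamma t},\qquad t\ge0.$$

Finally,

$$\mu y_1=\sqrt{2\pi}\,\mathcal L\mathsf u(0),\qquad \mu\mathsf H\chi y=s\mathcal L^*\big[(1-x)^a\varpi\mathcal L\mathsf u\big].$$

Both are $O(N^{a-\gamma})$, since $(1-x)^a\le Ce^{-at}$ and $\gamma<a$. The same argument applies to $Jy$, so Lemma 3.1 gives the same bound for $H_1y$. Take $\gamma$ close to $\min(a,\operatorname{Re}z)$. All constants are locally uniform in $v$, and a finite covering completes the proof. $\square$

### 3.2 The preconditioned matrix

Put

$$\Sigma=\{\imath t:\ t\ge s(\omega+1)/\nu\},\qquad \mathcal X=\mathbb C\setminus([1,\infty)\cup\Sigma),\qquad P(v)=(v+s)R-vF.$$

Then $(A-\lambda I)^{-1}=(v+s)FP(v)^{-1}$. For a vector $y$, define its boundary response

$$\phi_y=\mu\,\mathbf e^\top F^{-1}(A-\lambda I)^{-1}y=(v+s)\,\mu\,\mathbf e^\top P(v)^{-1}y.$$

**Lemma 3.3.** *Every sequence $M\to\infty$ has a subsequence with the following property. There is a set $Z\subset\mathcal X\setminus\{0,-s\}$, without accumulation points in $\mathcal X$, such that on each compact subset of $\mathcal X'=\mathcal X\setminus Z$, for each $\delta>0$ and all large $M$,*

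$$\|P(v)^{-1}\|\le C,\qquad |\phi_y(v)|\le CN^{\psi(v)+\delta}\|y\|.$$

*Under (B), we also have $\|FP(v)^{-1}\|\le CN^{\psi(v)+\delta}$ there.*

*Proof.* The diagonal matrix $\Theta=(v+s)I-vG=sI+\imath vD/(\omega+1)$ has a locally bounded inverse off $\Sigma$. We have

$$P=\imath T_d\Theta-\imath vH_dG+(v+s)(I-\imath D)-v\omega G,\qquad G\Theta^{-1}=\frac1sI-\frac{\imath(v+s)}{s(\omega+1)}D\Theta^{-1}.$$

Let $\widehat T$ and $\widehat H$ be the Kronecker sums of $\widehat T_1$ and $\widehat H_1$. By (2.3) and Lemma 3.1,

$$P(v)=\imath\big(\widehat T-\tfrac vs\widehat H+V(v)\big)\Theta, \tag{3.8}$$

where $V$ is analytic and locally bounded on $\mathbb C\setminus\Sigma$, uniformly in $M$. Set

$$Y=s^{-1}\widehat T^{-1/2}\widehat H\widehat T^{-1/2},\qquad K(v)=V(v)\widehat T^{-1/2}(I-vY)^{-1}\widehat T^{-1/2}.$$

Since $0\preceq Y\preceq I$, Lemma 2.1 shows that $K$ is locally bounded on $\mathcal X$ in the Schatten $d$-norm. Also,

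$$P=\imath(I+K)(\widehat T-\tfrac vs\widehat H)\Theta,\qquad (I+K)^{-1}=I-\imath V\Theta P^{-1}.$$

So $P^{-1}$ is bounded exactly when $(I+K)^{-1}$ is bounded.

On bounded sets of the Schatten $d$-class, the regularized determinant $\det_d(I+K)$ is analytic and bounded. It is bounded away from zero exactly when $(I+K)^{-1}$ is bounded [17, §XI.9]. By Montel's theorem, a subsequence of these determinants converges locally uniformly on $\mathcal X$. The limit is nonzero at $0$ and $-s$, because $P(0)=sR$ and $P(-s)=sF$. Taking $Z$ to be its zero set proves the first estimate.

Let $\|y\|=1$ and $\tilde u=\Theta P^{-1}y$. By (3.8), both $\tilde u$ and $(T_d-\frac vsH_d)\tilde u$ are bounded. By (2.5), Lemma 3.2 applies to $\Pi\tilde u$ and gives $\mu|\mathbf e^\top\tilde u|\le CN^{\psi+\delta}$. Assumption (A) gives $\mu\|D\mathbf e\|\le C$. Hence $\mu\,\mathbf e^\top\tilde u=s\mu\,\mathbf e^\top P^{-1}y+O(1)$, which proves the second estimate.

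Under (B), Lemma 3.2 bounds $H_1\tilde u$, and hence $T_1\tilde u$, by $CN^{\psi+\delta}$. We have $FP^{-1}y=(\omega I+\imath T_1+\imath H_1)\zeta\tilde u$, where $\zeta=G\Theta^{-1}$ samples a function in $W^{2,\infty}$. Now use (3.4) for $T_1\zeta\tilde u$ and (2.3) for $H_1\zeta\tilde u$. $\square$

We shall repeatedly use the compactness theorem for subharmonic functions [18, Theorem 4.1.9]. A sequence of such functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$. Along such a subsequence, for compact $\mathcal K$ and continuous $\zeta$,

$$\limsup_M\ \sup_{\mathcal K}(u_M-\zeta)\le\sup_{\mathcal K}(u-\zeta). \tag{3.9}$$

**Lemma 3.4.** *Let $\|f\|=1$ and $\beta>0$. Then $|1-\phi_f(0)|\asymp N^\theta$ for large $M$. Along a further subsequence, and after replacing $\mathbf e$ by $-\mathbf e$ if necessary,*

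$$L^{-1}\log|1-\phi_f|\to\psi\quad\text{in }L^1_{\rm loc}(\mathcal X').$$

*Proof.* The first assertion follows from $\phi_f(0)=\mu\,\mathbf e^\top R^{-1}f$ and Lemma 2.1.

The set $\mathcal X'\setminus\mathcal C$ has two components, and $\psi$ is harmonic on each. One of them contains $0$. In the other, where $\psi=0$, fix a point $v_*$. Choose the sign of $\mathbf e$ so that $|1-\phi_f(v_*)|\ge1$ along a subsequence.

By Lemma 3.3 and (3.9), a subsequence of $L^{-1}\log|1-\phi_f|$ converges to a subharmonic function $u\le\psi$ with $u(0)\ge\theta$ and $u(v_*)\ge0$. The maximum principle gives $u=\psi$ on both components. $\square$

## 4 The convergence exponent

For $\eta\ge0$, let $S_\eta=\{\cos\pi(a+\imath\xi):|\xi|\ge\eta\}$. Let $\mathcal G_\eta$ be the Green function of $\mathbb C\setminus S_\eta$, with singularity $-\log|v-v'|$. It is taken to be zero unless both arguments lie in the same component. For $\kappa\ge0$, define

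$$E(\kappa)=\sup_{\eta>0}\Big[\kappa\,\mathcal G_\eta(0,-s)-\int\mathcal G_\eta(0,v)\,d\sigma(v)\Big]-\theta. \tag{4.1}$$

The following lemma solves the constrained equilibrium problem behind this formula.

**Lemma 4.1.** *For each $\kappa>0$ there are $\eta\ge0$ and a function $W=W_\kappa\ge0$ with the following properties.*

1. *$W+\kappa\log|v+s|$ is continuous on $\mathbb C$, $W=0$ on $S_\eta$, and $W=O(|v|^{-1/\alpha})$ at infinity.*
2. *The measure $\sigma_\kappa=\frac1{2\pi}\Delta W+\kappa\delta_{-s}$ has mass $\kappa$, satisfies $0\le\sigma_\kappa\le\sigma$, and equals $\sigma$ off $S_\eta$.*

*Every such function satisfies $W(0)=\theta+E(\kappa)$.*

*Proof.* Write $z=x+\imath y$. Even, 2-periodic functions of $z$ are functions of $v$, and $v=-s$ corresponds to $x_*=3/2-a$.

Fix $\eta>0$, and remove the slits $\pm a+2\mathbb Z+\imath[\eta,\infty)$ from the upper half-plane. Consider

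$$\sum_{n\in\mathbb Z}\sum_{\pm}\frac{y}{(x\mp x_*-2n)^2+y^2}.$$

Subtract the bounded harmonic function that has the same values on the slits and vanishes on the real axis. The result $m$ is positive and harmonic off the slits, zero on them, and even and 2-periodic in $x$. The channels between the slits have widths $\alpha$ and $2-\alpha$, so $m=O(e^{-\pi y/\alpha})$. Its Laplacian is a positive measure of finite mass on each slit.

Let $\mathsf j_\eta(y)$ be the mass of $\Delta m$ on $a+\imath[y,\infty)$. This function is nonincreasing, and it is constant on $[0,\eta]$. For $0<y<\eta$, the divergence theorem gives

$$\int_{-1}^1m(x+\imath y)\,dx=2\pi-2y\,\mathsf j_\eta(0).$$

Hence $\mathsf j_\eta(0)\le\pi/\eta$. The same identity shows that $\mathsf j_\eta(0)$ is continuous in $\eta$, since the solution $m$ of the slit Dirichlet problem is.

Put

$$U_\eta(x+\imath y)=\int_{|y|}^\infty m(x+\imath t)\,dt.$$

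This function vanishes on the slits. Near $x_*$ it equals $-\log|z-x_*|$ plus a continuous function. Its normal derivative vanishes on the real axis away from the poles. Apart from the poles, its Laplacian is therefore $\mathsf j_\eta(|y|)\,dy$ on the lines $x\in\pm a+2\mathbb Z$. Since $|v|\asymp e^{\pi|y|}$ for large $|y|$, it is $O(|v|^{-1/\alpha})$. If $\kappa\,\mathsf j_\eta(0)=1$ for some $\eta$, we take $W=\kappa U_\eta$.

Otherwise $\kappa\,\mathsf j_\eta(0)<1$ for all $\eta>0$. The representation

$$U_\eta=\mathcal G_\eta(\cdot,-s)-\mathsf j_\eta(0)\int\mathcal G_\eta(\cdot,v')\,d\sigma(v')$$

shows that $U_\eta\to\mathcal G_0(\cdot,-s)$ in $L^1_{\rm loc}$ as $\eta\to0$. The inequalities $0\le\frac{\kappa}{2\pi}\Delta U_\eta+\kappa\delta_{-s}\le\sigma$ pass to the limit. As $\sigma$ has no atoms, they force $-s\notin\mathcal C$. We then take $W=\kappa\mathcal G_0(\cdot,-s)$ and $\eta=0$. In both cases $\sigma_\kappa$ has mass $\kappa$, because $W$ is bounded at infinity.

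Finally, let $W$ have properties 1 and 2, and let $\eta'>0$. The function

$$W-\kappa\mathcal G_{\eta'}(\cdot,-s)+\int\mathcal G_{\eta'}(\cdot,v')\,d\sigma(v')$$

is bounded and superharmonic off $S_{\eta'}$, with nonnegative boundary values. So it is nonnegative. It vanishes when $\eta'=\eta$, or in the limit $\eta'\to0$ if $\eta=0$. Evaluation at $0$ proves the last assertion. $\square$

Thus $E$ is finite, convex and continuous, with $E(0)=-\theta$ and $E(\kappa)\to\infty$. It changes sign at the single point

$$\boxed{\ \kappa_\alpha=\inf_{\eta>0}\ \frac{\dfrac{\alpha-1}2+\dfrac1{2\pi}\displaystyle\int_{-\eta}^{\eta}\mathcal G_\eta\big(0,\cos\pi(a+\imath\xi)\big)\,d\xi}{\mathcal G_\eta(0,-s)}\ >0.\ }$$

**Remark 4.1.** These Green functions are elementary. For $0<c<1$, the Schwarz–Christoffel map

$$\pi z=\alpha\arctan t+(2-\alpha)\arctan ct$$

takes $\operatorname{Re}t>0$ onto the strip $0<\operatorname{Re}z<1$ with two slits on $\operatorname{Re}z=a$. Their tips determine $\eta$. In the variable $\varrho=\sqrt{(1+c^2t^2)/(1+t^2)}$, we have $\mathcal G_\eta=\log|(\varrho+\overline{\varrho'})/(\varrho-\varrho')|$.

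There is a closed form when $\eta=0$ in Lemma 4.1. Let $\alpha>3/2$, and put

$$\varrho_0=\cos\frac{\pi}{2\alpha},\qquad \varrho_1=\cos\frac{\pi(3-\alpha)}{2\alpha}.$$

The Poisson kernel of a strip shows that the measure of $\mathcal G_0(\cdot,-s)$ on $\mathcal C$ has maximal density $2\pi/(\alpha\varrho_1)$ with respect to $\sigma$. Therefore

$$\kappa_\alpha=\frac{\alpha-1}{2\log\frac{\varrho_0+\varrho_1}{\varrho_0-\varrho_1}}$$

whenever the right-hand side is at most $\alpha\varrho_1/2\pi$. For example, this gives $\kappa_{1.9}\approx0.149$.

## 5 Convergence of $\tau$-GMRES

Normalize $\|f\|=1$. For a polynomial $p$, put $r=p(A)f$ and

$$q(\lambda)=\mu\,\mathbf e^\top F^{-1}(A-\lambda I)^{-1}\big(p(A)-p(\lambda)I\big)f.$$

Then $q$ is a polynomial of lower degree than $p$, and $\phi_r=p\,\phi_f+q$. So $g=p+q$ satisfies

$$g-\phi_r=p\,(1-\phi_f). \tag{5.1}$$

The map $p\mapsto g$ is a linear bijection of the polynomials of degree at most $k$. This is the feedback invariance mentioned in the introduction: $A$ and $A-\mu f\mathbf e^\top F^{-1}$ generate the same Krylov spaces from $f$. From now on, we regard all functions of $\lambda$ as functions of $v$.

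First we prove the lower bound.

**Theorem 5.1.** *Let $d\ge1$, $1<\alpha<2$ and $\omega>0$. Assume (A) and $\beta>0$. For all $\kappa,\delta>0$, all sufficiently large $M$ and all $k\le\kappa\log N$,*

$$\mathrm{res}_k\ge\frac1{\beta^{-1}+\delta+N^{E(\kappa)+\delta}}.$$

*In particular, $\liminf_M\mathrm{res}_{\lfloor\kappa\log N\rfloor}\ge\beta$ whenever $\kappa<\kappa_\alpha$.*

*Proof.* It suffices to work along a subsequence as in Lemmas 3.3 and 3.4. Fix $\kappa'>\kappa$ and $\delta>0$, and let $W=W_{\kappa'}$. We claim that, for large $M$,

$$\deg p\le\kappa L,\quad\|r\|\le1\qquad\Longrightarrow\qquad |g|\le N^{W+\delta}\ \text{ for all }v\ne-s. \tag{5.2}$$

Suppose not. Pass to a subsequence and scale $p$ down so that $u_M=L^{-1}\log|g|-W$ has supremum $\delta$. The function $g$ has a pole of order at most $\kappa L$ at $-s$. So the maximum principle gives

$$u_M\le C+(\kappa'-\kappa)\log|v+s|\qquad(|v+s|\le1).$$

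Thus $u_M\le0$ in a fixed disc about $-s$. The functions $u_M+W$ are subharmonic on the Riemann sphere minus $\{-s\}$. By compactness and (3.9), we may assume that $u_M\to u$ in $L^1_{\rm loc}$, where $u+W$ is subharmonic and $\sup u\ge\delta$.

Let $\bar u=\max(u,\delta/2)$. This function is bounded, is subharmonic off $\mathcal C$, and equals $\delta/2$ near $-s$.

Now take a point of $\mathcal C$ outside $Z\cup\{-s\}$. Since $\psi=0$ on $\mathcal C$, Lemma 3.3 gives $|\phi_r|\le N^{\delta/4}$ in a small disc about this point. As $W\ge0$, the quantities

$$\max(|g|,N^{W+\delta/2})\qquad\text{and}\qquad\max(|g-\phi_r|,N^{W+\delta/2})$$

differ there by a factor of at most two. By (5.1) and Lemma 3.4, $\bar u$ is therefore the $L^1$ limit on this disc of

$$\max\big(L^{-1}\log|p|+\psi-W,\ \delta/2\big).$$

These functions are subharmonic, because $\Delta(\psi-W)=2\pi(\sigma-\sigma_{\kappa'})\ge0$ on the disc.

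The remaining points of $\mathcal C$ are isolated, and hence removable. So $\bar u$ agrees almost everywhere with a bounded subharmonic function on $\mathbb C$. Such a function is constant, and here the constant is $\delta/2$. Since $u+W$ is subharmonic and $W$ is continuous, it follows that $u\le\delta/2$ everywhere. This contradiction proves (5.2).

Evaluate (5.1) at $v=0$, where $|\phi_r(0)|\le\mu\|R^{-1}\mathbf e\|$. Lemmas 2.1 and 4.1 give

$$|p(0)|\le\frac{\mu\|R^{-1}\mathbf e\|+N^{W(0)+\delta}}{\mu|\mathbf e^\top R^{-1}f|-1}\le\beta^{-1}+o(1)+CN^{E(\kappa')+\delta}.$$

The supremum of $|p(0)|$ over $\deg p\le k$ and $\|r\|\le1$ is $1/\mathrm{res}_k$. Since $E$ is continuous, and $\kappa'>\kappa$ and $\delta>0$ are arbitrary, the theorem follows. $\square$

Next we show that the exponent cannot be improved.

**Theorem 5.2.** *Let $1<\alpha<2$ and $\omega>0$. Assume (B), $JDJ=D$, $Jf=f$ and $\beta>0$. Then, for each $\kappa>0$ and $k=\lfloor\kappa\log N\rfloor$,*

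$$\limsup_{M\to\infty}\frac{\log\mathrm{res}_k}{\log N}\le-E(\kappa)+C_{\alpha,\kappa}\,\nu^{1/\alpha},$$

*where $C_{\alpha,\kappa}$ depends only on $\alpha$ and $\kappa$.*

*Proof.* Again we may pass to subsequences. The matrices in (3.8) commute with $J$. In this proof, they and their traces and determinants are restricted to the even vectors $y=Jy$.

*Step 1: a trace bound.* Put $\ell_x(y)=\sum_j\chi_jy_jx^{j-1}$, and let $\|\ell_x\|_*$ be its norm with respect to $(y^*\widehat Ty)^{1/2}$. By (2.1),

$$\operatorname{tr}Y=\frac2\pi\int_0^1x^{1-a}(1-x)^\alpha\mu\|\ell_x\|_*^2\,dx.$$

For even $y$, (3.2) and (3.3) give

$$\mu(1-x)^\alpha|\ell_x(y)|^2\le\frac{\mu\|B\chi y\|^2}{1-x^2}\le\frac{y^*\widehat Ty}{2(1-x^2)}.$$

Use this for $x\le1-1/N$, and use $\|\ell_x\|_*^2\le CN$ otherwise. We obtain

$$\operatorname{tr}Y\le\frac L{2\pi}+C. \tag{5.3}$$

The functions $L^{-1}\log|\det(I-vY)|$ vanish at $0$ and are at most $C|v|$. So a subsequence converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $\Phi$. Off $[1,\infty)$ the functions are harmonic, and the convergence is locally uniform. In particular, $\Phi(0)=0$. By (5.3), the measure $\varsigma=\Delta\Phi/2\pi$ on $[1,\infty)$ satisfies

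$$\int\frac{d\varsigma(v)}v\le\frac1{2\pi}=\int\frac{d\sigma_0(v)}v. \tag{5.4}$$

*Step 2: the zeros after feedback.* Define

$$\mathfrak d=\det(I-vY+\widehat T^{-1/2}V\widehat T^{-1/2}),\qquad \mathfrak b=\mathfrak d\,(1-\phi_f),\qquad \mathfrak n=\mathfrak d\,(A-\lambda I)^{-1}f.$$

By (3.8), these functions are analytic on $\mathbb C\setminus\Sigma$. The determinant and the adjugate of a matrix $I+X$ are bounded by the exponential of the trace norm of $X$. Hence $\mathfrak b$ and $\mathfrak n$ are locally bounded by $N^C$.

On $\mathcal X'$ we have $\mathfrak d=\det(I-vY)\det(I+K)$, and the last factor is locally bounded above and away from zero. Put $\Lambda=\Phi+\psi$. Lemmas 3.3 and 3.4 give, on $\mathcal X'$,

$$L^{-1}\log|\mathfrak b|\to\Lambda\ \text{ in }L^1_{\rm loc},\qquad L^{-1}\log\|\mathfrak n\|\le\Lambda+o(1)\ \text{ locally uniformly}. \tag{5.5}$$

The complement of $\mathcal X'$ has area zero. By compactness, the first statement therefore holds on all of $\mathbb C\setminus\Sigma$.

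It follows that $\Delta\Lambda\ge0$, so $\varsigma\ge\sigma_0$ by (3.1). Together with (5.4), this forces $\varsigma=\sigma_0$. Thus $\Lambda$ is continuous and $\Delta\Lambda=2\pi\sigma$. By (3.9), the second statement of (5.5) also extends to $\mathbb C\setminus\Sigma$. Moreover, $L^{-1}$ times the zero counting measure of $\mathfrak b$ converges vaguely to $\sigma$ on this set.

*Step 3: the polynomial.* Let $W=W_\kappa$, with $W(-s)=+\infty$. Lemma 4.1 gives $\max_\Sigma W\le C_{\alpha,\kappa}\nu^{1/\alpha}$. Fix $\epsilon>\max_\Sigma W$. It suffices to prove that

$$\mathrm{res}_k\le N^{\epsilon-E(\kappa)+o(1)}.$$

Since $\mathrm{res}_k\le1$, we may assume that $E(\kappa)>\epsilon$.

Choose $\epsilon'\in(\max_\Sigma W,\epsilon)$ so that $\mathcal U=\{W>\epsilon'\}$ satisfies $\sigma(\partial\mathcal U)=0$. This open set contains $0$ and $-s$. Its closure is compact and misses $\Sigma\cup S_\eta$. On $\mathcal U$ we have $\sigma_\kappa=\sigma$, and $\sigma(\mathcal U)<\kappa$.

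Take all zeros of $\mathfrak b$ in $\mathcal U$, with multiplicity. Add points outside $\mathcal U$ to obtain $k$ points whose counting measure, divided by $L$, converges weakly to $\sigma_\kappa$. Let $Q(v)$ be a polynomial with exactly these zeros. By Lemma 4.1,

$$W(v)+\kappa\log|v+s|=\int\log\frac{|v-v'|}{\sqrt{1+|v'|^2}}\,d\sigma_\kappa(v')+\text{const}.$$

So we can scale $Q$ to make $L^{-1}\log|Q|$ converge to this function in $L^1_{\rm loc}$.

The function $g=Q(v)/(v+s)^k$ is a polynomial of degree at most $k$ in $\lambda$. The quotient $Q/\mathfrak b$ is analytic and has no zeros in $\mathcal U$. Harmonic functions that converge in $L^1_{\rm loc}$ converge locally uniformly, so

$$L^{-1}\log|g/\mathfrak b|\to W-\Lambda\quad\text{locally uniformly in }\mathcal U\setminus\{-s\}. \tag{5.6}$$

*Step 4: the residual.* Let $p$ correspond to $g$, and let $r=p(A)f$. Insert (5.1) into Cauchy's formula for $p(A)f$ on a large circle in the $\lambda$-plane. The term containing $\phi_r$ is $O(\lambda^{-2})$ and integrates to zero. Hence

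$$r=-\frac1{2\pi\imath}\oint g\,\frac{(A-\lambda I)^{-1}f}{1-\phi_f}\,d\lambda=-\frac1{2\pi\imath}\oint\frac{g\,\mathfrak n}{\mathfrak b}\,\frac{s\,dv}{(v+s)^2}.$$

The last integral is over a small circle about $-s$, and its integrand is analytic in $\mathcal U\setminus\{-s\}$. We may therefore replace the circle by a fixed cycle in $\{\epsilon'<W<\epsilon\}$. Then (5.5) and (5.6) give $\|r\|\le N^{\epsilon+o(1)}$.

At $v=0$ we have $\Lambda(0)=\theta$ and $|\mathfrak d(0)|\asymp1$. By (5.1), (5.6) and Lemmas 2.1 and 3.4,

$$|p(0)|\ge\frac{|g(0)|}{|1-\phi_f(0)|}-C\|r\|\ge N^{E(\kappa)-o(1)}.$$

The polynomial $p/p(0)$ gives the required bound. $\square$

Finally, a routine argument shows that logarithmically many steps always suffice.

**Theorem 5.3.** *Let $d\ge1$, $1<\alpha<2$ and $\omega>0$, and assume (A). There is a constant $C$ such that, for all $M$ and $0<\epsilon<1$, some real polynomial $p$ satisfies*

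$$p(0)=1,\qquad \deg p\le C\log(N/\epsilon),\qquad \|p(A)\|\le\epsilon.$$

*Proof.* For each $M$ the best constant is finite, since GMRES terminates. So it suffices to bound it along the subsequences of Lemma 3.3.

Choose a connected open set $\mathcal U$ that contains $0$ and $-s$, is symmetric about the real axis, and has compact closure in $\mathcal X'$. Its complement corresponds to a compact set $\mathcal K$ in the $\lambda$-plane. This set omits $0$ and has connected complement. By Runge's theorem, there is a polynomial $p_0$ with $p_0(0)=1$ and $|p_0|\le1/2$ on $\mathcal K$. By symmetry we may take it real.

For large $M$, Lemma 3.3 provides a fixed cycle in $\mathcal K$ that surrounds the spectrum of $A$ and on which $\|(A-\lambda I)^{-1}\|\le C\|F\|\le CN^\alpha$. Cauchy's formula gives $\|p_0(A)^m\|\le CN^\alpha2^{-m}$. $\square$

The three theorems give the following description of the iteration count.

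**Corollary 5.1.** *Assume (A) and $\beta>0$. Let $\mathrm{IT}$ be the number of $\tau$-GMRES steps needed to reduce the relative residual of (2.2) below a fixed tolerance in $(0,\beta)$.*

1. *With left or right preconditioning, in real or complex form, $\liminf\mathrm{IT}/\log M\ge\kappa_\alpha$. With right preconditioning, $\mathrm{IT}=\Theta(\log M)$.*
2. *Assume also the hypotheses of Theorem 5.2, and use right-preconditioned complex GMRES. For each $\delta>0$, we have $\limsup\mathrm{IT}/\log M\le\kappa_\alpha+\delta$ if $\nu\le\nu_0(\alpha,\delta)$. If $D=0$, then*

$$\frac{\mathrm{IT}}{\log M}\to\kappa_\alpha,\qquad \mathrm{res}_{\lfloor\kappa\log N\rfloor}=M^{-\max(E(\kappa),0)+o(1)}\quad(\kappa>0).$$

**Remark 5.1.** These results are compatible with the tables of [1]. For $\alpha=1.9$, the term $\kappa_\alpha\log M$ increases by one only when $M$ is multiplied by about $800$. Also, the lower bound on $\mathrm{IT}$ applies only to tolerances below $\beta$, and we have not evaluated $\beta$ for the data used in [1]. The results do not conflict with the mesh-independent estimates of [5, 6], which concern preconditioned residuals.

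## 6 Concluding remarks

For $1<\alpha<2$, a fixed time step and a potential satisfying (A), the boundary singularity of the solution prevents $\tau$-GMRES from reaching small Euclidean residuals in a bounded number of steps. No fixed choice of the iteration parameter removes this effect. The length of the stagnation phase and the subsequent residuals are bounded below in terms of the function $E$, which depends only on $\alpha$.

We have proved sharpness for even one-dimensional problems in complex arithmetic, exactly for $D=0$ and up to $O(\nu^{1/\alpha})$ in the exponent for smooth potentials. For the real block form, for data without symmetry and in higher dimensions, we have determined the order $\log M$ under right preconditioning, but not the exact constant. Finding it would require control of several interacting boundary responses in place of the single function $\phi_f$.

## References

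1. C. Chen, X. Yang and F.-Y. Zhang, Sine-transform-based fast solvers for Riesz fractional nonlinear Schrödinger equations with attractive nonlinearities, arXiv:2410.03643.
2. D. Wang, A. Xiao and W. Yang, A linearly implicit conservative difference scheme for the space fractional coupled nonlinear Schrödinger equations, *J. Comput. Phys.* 272 (2014).
3. Y. Cheng and X. Yang, A fast normal splitting preconditioner for attractive coupled nonlinear Schrödinger equations with fractional Laplacian, arXiv:2310.11740.
4. X. Huang, X.-L. Lin, M. K. Ng and H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, arXiv:2102.01371.
5. X.-L. Lin and M. K. Ng, A $\tau$-preconditioner for space fractional diffusion equation with non-separable variable coefficients, arXiv:2404.11390.
6. Z.-H. She, X. Zhang, X.-M. Gu and S. Serra-Capizzano, On $\tau$-preconditioners for a quasi-compact difference scheme to Riesz fractional diffusion equations with variable coefficients, arXiv:2404.10221.
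7. A. Greenbaum, V. Pták and Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, *SIAM J. Matrix Anal. Appl.* 17 (1996).
8. T. A. Manteuffel and S. V. Parter, Preconditioning and boundary conditions, *SIAM J. Numer. Anal.* 27 (1990).
9. X. Ros-Oton and J. Serra, The Dirichlet problem for the fractional Laplacian: regularity up to the boundary, *J. Math. Pures Appl.* 101 (2014).
10. J. Liesen and Z. Strakoš, GMRES convergence analysis for a convection-diffusion model problem, *SIAM J. Sci. Comput.* 26 (2005).
11. W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, Springer.
12. E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, *Sb. Math.* 187 (1996).
13. B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39 (2001).
14. A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer, 2006.
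15. I. Gohberg and A. Semencul, On the inversion of finite Toeplitz matrices and their continuous analogs, *Mat. Issled.* 7 (1972).
16. H. Widom, Hankel matrices, *Trans. Amer. Math. Soc.* 121 (1966).
17. N. Dunford and J. T. Schwartz, *Linear Operators, Part II*, Interscience, 1963.
18. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
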